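# MHNIW Revisited: A Coin-Counting Proof of the Logarithmic Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** MHNIW is a multi-agent bandit algorithm for vector rewards that combines Thompson Sampling with Metropolis–Hastings migration. Its main theorem, stated by Hua, bounds the regret by $\mathcal O(d\log T\sum_a 1/\Delta_a)$ as $T\to\infty$. We give a short proof that this bound holds almost surely, under the original assumptions and for the unchanged algorithm. The proof replaces each agent's migration by one coin toss and treats the rewards as fixed sequences. We also show that the theorem is false if it is read as a bound on expected regret, which can be $T^{1-o(1)}$. Adding one term to the scale matrix makes that reading true as well.

**Keywords:** Thompson Sampling, Metropolis–Hastings Sampling, Multi-Agent Bandits, Normal-Inverse-Wishart Distribution, Almost Sure Regret

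## 1. Introduction

In recommendation, sensing and robotics, several agents often share observations of actions whose rewards are vectors. Hua [1] proposed the Metropolis–Hastings Normal-Inverse-Wishart algorithm (**MHNIW**) for this setting. Theorem 3 of [1] asserts that

$$\mathcal R(T)\le\mathcal O\Big(d\log T\sum_{a\text{ suboptimal}}\frac1{\Delta_a}\Big)\qquad(T\to\infty).\tag{1}$$

This statement has two readings. Lemma 5 of [1] defines the regret through the random pull counts, while equations (43) and (72) of [1] take expectations. We settle both.

1. For the random regret, (1) holds almost surely, with any positive implied constant (Theorem 2). The proof needs only Lemmas 1–3 and two counts of coins.
2. For the expected regret, (1) is false under the assumptions of [1], so that reading cannot be proved (Theorem 1).
3. After a one-term change to the update, (1) also holds in expectation. The constant is independent of the dimension and of the numbers of arms and agents (Theorem 3).

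No result of [1] is used.

## 2. Related works

We know of no analysis of MHNIW other than [1]. The closest method is that of Agrawal and Goyal [2], who charge the failures of Thompson Sampling to pulls of the best arm through an odds ratio. Kveton et al. [3] formulated it for general sampling rules, and Durand and Gagné [4] adapted the analysis of [2] to vector rewards. The odds comparison in Lemma 3 is the idea of [2].

Fan and Glynn [5] proved strong laws for the regret of Gaussian Thompson Sampling, including under misspecification. Rare underestimation of the best arm is known to cause large expected regret [3, 6, 7]. Our counterexample follows that pattern, and our repair adds variance for the same reason that [3] adds pseudo-rewards.

In these works the arm with the best sample is always played. In MHNIW the agents must first find it by a random walk, which is the part that our coins handle.

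## 3. Problem formulation

There are $K\ge2$ arms and $n\ge2$ agents. The arms are independent, and arm $a$ gives i.i.d. rewards in $\mathbb R^d$ with mean $\mu_a$. We use the Euclidean norm for vectors and the operator norm for matrices.

**Assumption 1.** *Rewards have positive entries and lie in a box with side lengths $w_1,\dots,w_d\in(0,w]$.*

**Assumption 2.** *Every reward covariance matrix has norm at most $\sigma^2$.*

**Definition 1.** *The **best arm** maximizes $\|\mu_a\|$. As in [1], it is unique, and we label it $1$. Put*

$$g=\|\mu_1\|-\max_{a\ne1}\|\mu_a\|,\qquad\Delta_a=\|\mu_1-\mu_a\|,\qquad\Delta^*=\max_a\Delta_a,\qquad h=\frac{2\Delta^*}{g}.$$

The implied constant in [1] depends on $h$; see its equation (64). Replacing $\Delta_a$ by $\|\mu_1\|-\|\mu_a\|$ would lower the left side of (1) and raise the sum on the right, so our upper bounds cover that convention too.

**Definition 2.** *Let $N_a(t)$ count the pulls of arm $a$ by the end of round $t$, including initialization. The **regret** is $\mathcal R(T)=\sum_a\Delta_aN_a(T)$. Let $U(T)$ count the suboptimal pulls in rounds $1,\dots,T$.*

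**Definition 3.** *The **reward table** $\mathcal X$ lists in advance the infinite sequence of rewards of each arm.*

## 4. Methodology

### 4.1. Reward approximation

#### 4.1.1. Basis

The Normal-Inverse-Wishart prior of [1] has mean $0$, $\kappa_0=1$, $\nu_0=d+2$ and $\Psi_0=\operatorname{diag}(w_j^2/4)$. Suppose that an arm has $m$ samples, with empirical mean $\bar x_m$ and empirical covariance $V_m=\frac1m\sum_{j\le m}(x_j-\bar x_m)(x_j-\bar x_m)^\top$. Its centre and scale matrix are

$$c_m=\frac m{m+1}\bar x_m,\qquad\Psi_m=\Psi_0+S_m+\frac m{m+1}\bar x_m\bar x_m^\top .$$

Also $\kappa_m=m+1$ and $\nu_m=\nu_0+m$. The last rule is the standard one and is left implicit in [1].

Equation (41) of [1] sets $S_m=V_m$, whereas conjugacy requires $mV_m$. We treat both choices, together with our repair.

| Update | $S_m$ | $\lambda_*$ |
|---|---|---|
| printed | $V_m$ | $0$ |
| conjugate | $mV_m$ | $\sigma^2$ |
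| inflated | $mV_m+32dw^2(m+1)I_d$ | $\sigma^2+32dw^2$ |

By the strong law, almost surely $c_m\to\mu_a$ and $\limsup_m\|\Psi_m\|/(m+1)\le\lambda_*$.

The mean component of a Normal-Inverse-Wishart distribution has a multivariate Student law [8, §3.6]. Thus a **draw** for this arm has the form

$$\theta=c_m+\Big(\frac{\Psi_m}{m+1}\Big)^{1/2}\frac Z{\sqrt W},\qquad Z\sim\mathcal N(0,I_d),\quad W\sim\chi^2_{m+3},\tag{2}$$

where $Z$ and $W$ are independent of each other and of the rewards.

#### 4.1.2. Main part

**Lemma 1.** *Let $\lambda,\varepsilon>0$. If $\|\Psi_m\|\le\lambda(m+1)$, then*

$$\mathbb P(\|\theta-c_m\|\ge\varepsilon\mid\mathcal X)\le2^{d/2}\Big(1+\frac{\varepsilon^2}{2\lambda}\Big)^{-m/2}.$$

*Proof.* The event forces $\|Z\|^2\ge rW$, where $r=\varepsilon^2/\lambda$. By Markov's inequality, its probability is at most $\mathbb E\,e^{(\|Z\|^2-rW)/4}=2^{d/2}(1+r/2)^{-(m+3)/2}$. □

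### 4.2. Agent strategy

#### 4.2.1. Overview

Given one draw $\theta_a$ for each arm, the **leader** $\ell$ is the arm with the largest $\|\theta_a\|$. Ties have probability zero. Put $E_a=\|\theta_a-\theta_\ell\|$ and fix $k\ge1$.

In one **migration step**, an agent on arm $a$ proposes a uniformly random arm $b$ and moves there with probability $\min\{1,(E_a/E_b)^k\}$. Since $E_\ell=0$, a proposal of the leader is always accepted, and an agent on the leader stays there. Each agent takes $s=\lceil\log n\rceil$ steps per round.

#### 4.2.2. Main part

Give each agent one **coin** per round. It shows heads if the leader is among that agent's $s$ proposals. *An agent whose coin shows heads plays the leader.* The probability of heads is

$$p=1-(1-1/K)^s>0.$$

**Lemma 2.** *In each round, select some coins using only $\mathcal X$, the earlier rounds and the current draws. Suppose that $C(T)$ coins are selected by round $T$ and that $H(T)$ of them show heads. Then $D=pC-H$ satisfies*

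$$D(T)=o(C(T))+\mathcal O(1)\ \text{ a.s.},\qquad\mathbb ED(T)=0,\qquad\mathbb ED(T)^2\le\mathbb EC(T).$$

*Proof.* Proposals are uniform and independent. Hence each selected coin shows heads with probability $p$, given everything revealed before it. The selected coins therefore form an initial segment of an i.i.d. Bernoulli$(p)$ sequence, and the strong law gives the first claim. The others hold because $D$ is a martingale to which each selected coin adds conditional variance $p(1-p)$. □

### 4.3. Algorithm

In this notation, Algorithm 1 of [1] proceeds as follows.

> Pull every arm once. Place each agent on an independent uniform arm and let it pull once.
>
> **For** $t=1,2,\dots$:
> 1. Make a fresh, independent draw (2) for each arm.
> 2. Let each agent take $s$ migration steps from its current arm.
> 3. Let each agent pull its arm, and share all the rewards.

Initialization uses $K+n$ pulls, so

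$$\mathcal R(T)\le\Delta^*\big(U(T)+K+n\big).\tag{3}$$

## 5. A counterexample in expectation

### 5.1. Preparation

Take $d=1$, $K=n=2$ and the box $[1,5]$, so that $s=1$ and $\Psi_0=4$. Let arm 1 be uniform on $\{1,5\}$ and arm 2 uniform on $\{2,3\}$. Both assumptions hold, and $\Delta_2=1/2$.

### 5.2. Result

**Theorem 1.** *On this instance, the printed and conjugate updates both give $\mathbb E\mathcal R(T)\ge T^{1-o(1)}$.*

*Proof.* Let $T$ be large and put $m=\lceil3\log T/\log\log T\rceil$. Let $\mathcal E$ be the event that:

- the agents start on different arms;
- the first $m+2$ rewards of arm 1 equal $1$;
- each agent proposes its own arm in rounds $1,\dots,m$;
- the agent on arm 1 proposes arm 2 in round $m+1$.

Then $\mathbb P(\mathcal E)=8^{-m}/16$. On $\mathcal E$, both agents play arm 2 from round $m+1$ onward for as long as it remains the leader.

Consider a round $t>m$ such that arm 2 has led in all rounds $m+1,\dots,t-1$. Arm 1 still has $m+2$ identical samples, so its centre lies in $[0,1]$ and its scale is at most $5$. Arm 2 has $N\ge t$ samples, centre at least $7/4$, and scale at most $13+N/4\le N+1$.

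Arm 1 can therefore lead only if some draw is at least $1/4$ from its centre. Apply Lemma 1 with $\lambda=5/m$ for arm 1 and $\lambda=1$ for arm 2. Given $\mathcal E$, the probability that arm 1 leads in any of the rounds $m+1,\dots,T$ is at most

$$\sqrt2\,T\Big(1+\frac m{160}\Big)^{-m/2}+\sqrt2\sum_{t>m}\Big(\frac{33}{32}\Big)^{-t/2}=T^{-1/2+o(1)}+o(1)\le\frac12 .$$

Hence $\mathbb E\mathcal R(T)\ge8^{-m}(T-m)/32=T^{1-o(1)}$. □

## 6. Results and discussion

### 6.1. Statement

Theorem 1 and the upper bounds proved in the Appendix determine when (1) holds.

| Update | Almost surely | In expectation |
|---|---|---|
| printed | true (Theorem 2) | false (Theorem 1) |
| conjugate | true (Theorem 3) | false (Theorem 1) |
| inflated | true (Theorem 3) | true (Theorem 3) |

### 6.2. Comparison

The argument in [1] uses the Hanson–Wright inequality, a second concentration inequality for norms, and a stopping time for each arm. It also leaves three gaps:

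- Its equation (46) treats a posterior draw as a Gaussian sample mean.
- Its equation (65) ignores agents that have not reached the leader.
- The step after its equation (71) presumes that the best arm has been sampled often enough. Theorem 1 exploits this gap.

Our proof of the main theorem uses only Markov's inequality and the strong law. Once the reward table is fixed, no concentration bound for the rewards is needed. The delicate step in [2–4, 6], a quantitative lower bound on the best arm's sampling tail, reduces to the fact that a Student density is positive. The coins remove any need to study the stationary law or mixing time of the migration.

## 7. Conclusion

### 7.1. Main part

MHNIW satisfies Hua's bound on almost every run, because every agent reaches the leader with probability at least $p$ in every round. Rare runs make the expected regret nearly linear, and a variance floor removes this effect.

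### 7.2. Future work

For the conjugate and inflated updates, our constant that is uniform in $K$ has order $h^{k+2}$, compared with the factor $h^2$ in the calculation of [1]. We have not determined the best power of $h$.

## Appendix

### A. Overview

Fix any of the three updates and any $\lambda>\lambda_*$. Let $m_0=m_0(\mathcal X)$ be the least positive integer such that, for every arm $a$ and every $m\ge m_0$,

$$\|c_m-\mu_a\|\le g/4\qquad\text{and}\qquad\|\Psi_m\|\le\lambda(m+1).$$

It is almost surely finite. By Lemma 1, a draw for arm $a$ based on $m\ge m_0$ samples satisfies

$$\mathbb P(\|\theta-\mu_a\|\ge g/2\mid\mathcal X)\le2^{d/2}e^{-\gamma m},\qquad\gamma=\frac12\log\Big(1+\frac{g^2}{32\lambda}\Big).\tag{4}$$

Put $M(t)=m_0+(2/\gamma)\log t$. Call round $t$ **wrong** if its leader $\ell$ is not arm 1. Call a wrong round **early** if $N_\ell(t-1)<M(t)$, and **late** otherwise.

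Section B shows that there are finitely many late rounds. Section C counts the rest and completes the proof of the main theorem. Section D contains the extensions.

### B. Lemma

Put $x=\|\mu_1\|-g/2$. Let $\pi_m$ be the probability, given $\mathcal X$, that a draw for arm 1 based on $m$ samples has norm greater than $x$. Define

$$B=\sum_{m\ge1}\frac{1-\pi_m}{\pi_m}.$$

Every $\pi_m$ is positive by (2), and $1-\pi_m$ decays exponentially by (4). So $B<\infty$ almost surely.

**Lemma 3.** *The total number $L$ of late rounds satisfies $\mathbb E[L\mid\mathcal X]\le2^{d/2+1}K+B/p$. In particular, $L<\infty$ almost surely.*

*Proof.* Condition on $\mathcal X$. In a late round $t$, one of two events occurs:

(i) a suboptimal arm with at least $M(t)$ samples has a draw of norm greater than $x$;

(ii) all draws have norm at most $x$.

By (4), event (i) has probability at most $2^{d/2}Kt^{-2}$. These probabilities sum to less than $2^{d/2+1}K$.

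For (ii), condition also on the earlier rounds. Let $m=N_1(t-1)$, and let $\rho$ be the probability that all suboptimal draws have norm at most $x$. Then (ii) has probability $\rho(1-\pi_m)$, while arm 1 is pulled with probability at least $\rho\pi_mp$. Thus

$$\mathbb P(\text{(ii)}\mid\mathcal X,\text{past})\le\frac{1-\pi_m}{p\,\pi_m}\;\mathbb P(\text{arm 1 is pulled in round }t\mid\mathcal X,\text{past}).$$

For each $m$, at most one round starts with $N_1=m$ and pulls arm 1. Summing over $t$ and taking expectations bounds the expected number of rounds of type (ii) by $B/p$. □

### C. Regret analysis

**Theorem 2 (main theorem).** *For MHNIW as printed in [1], $\mathcal R(T)/\log T\to0$ almost surely. In particular, (1) holds almost surely with any positive implied constant.*

*Proof.* Let $F$ be the number of wrong rounds up to $T$. We apply Lemma 2 twice, omitting the argument $T$.

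First select all $n$ coins of every early round, and call the resulting counts $C_1,H_1,D_1$. Each head is a pull of a suboptimal arm that began the round with fewer than $M(T)$ samples. Hence

$$H_1\le(K-1)(M(T)+n),\qquad nF\le C_1+nL.\tag{5}$$

Next, in every round led by arm 1, select the coins of the agents that start elsewhere. Call the counts $C_2,H_2,D_2$. Each head brings an agent to arm 1, which it can leave only in a wrong round. Each suboptimal pull outside the wrong rounds comes with a selected tail. Hence

$$H_2\le n(F+1),\qquad U\le nF+C_2-H_2.\tag{6}$$

From (6), $pU\le pnF+(1-p)H_2+D_2\le n(F+1)+D_2$. Multiplying by $p$ and using (5) gives

$$p^2U\le(K-1)(M(T)+n)+n(L+1)+D_1+pD_2.\tag{7}$$

By (5), (6) and Lemmas 2 and 3, the quantities $H_1,C_1,F,H_2,C_2$ are, in turn, almost surely $\mathcal O(\log T)$. So $D_1$ and $D_2$ are $o(\log T)$. For all three updates, we obtain

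$$\limsup_{T\to\infty}\frac{U(T)}{\log T}\le\frac1{p^2}\cdot\frac{2(K-1)}\gamma\qquad\text{a.s.}\tag{8}$$

For the printed update, $\lambda_*=0$. Let $\lambda\downarrow0$ along a sequence, so that $\gamma\to\infty$, and apply (3). □

### D. The conjugate and inflated updates

Inequality (8) already gives logarithmic regret for the other two updates. However, $p^{-2}$ grows with $K$. The next lemma removes this dependence by showing that wandering agents sample every arm.

We use Lévy's extension of the Borel–Cantelli lemmas [9, §12.15]. For events $A_t$ adapted to a filtration $(\mathcal F_t)$, it states that almost surely

$$\sum_{t\le T}\mathbf 1_{A_t}=(1+o(1))\sum_{t\le T}\mathbb P(A_t\mid\mathcal F_{t-1})+\mathcal O(1).$$

**Lemma 4.** *Inequality (8) remains true with $6h^k$ in place of $p^{-2}$.*

*Proof.* If $s\ge K$, then $p\ge1-1/e$ and $p^{-2}<6$. Assume that $s<K$, and condition on $\mathcal X$.

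By (2), draws have uniformly bounded second moments. So for some $r$, every draw has norm at most $r$ with probability at least $1/2$. While an arm remains unpulled, the law of its draw $\theta$ is fixed. Its chance of being pulled in each round is then at least the fixed number $p\,2^{1-K}\,\mathbb P(\|\theta\|>r)>0$. Hence every arm is pulled infinitely often.

By Lemma 1, the probability given the past that all draws lie within $g/8$ of their true means therefore tends to $1$. On this event arm 1 leads, and any suboptimal arms $a,b$ satisfy

$$\frac{E_b}{E_a}\ge\frac{3g/4}{5\Delta^*/4}\ge\frac1h.$$

An agent that starts away from arm 1 may avoid proposing it for $s-1$ steps, and then propose and accept a given arm $a\ne1$. This has probability at least

$$(1-1/K)^{s-1}\frac1{Kh^k}\ge q:=\frac1{eKh^k}.$$

Up to round $T$, agents start a round away from arm 1 a total of $U(T)+\mathcal O(1)$ times. We may assume that $U(T)\to\infty$, since otherwise there is nothing to prove. Lévy's theorem, applied to each agent, gives

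$$N_a(T)\ge(q-o(1))U(T)\quad(a\ne1),\qquad H_2(T)=(p+o(1))U(T).\tag{9}$$

By (6), there are then infinitely many wrong rounds. Let $\tau$ be the last one up to $T$. Since $H_2(T)\le H_2(\tau)+n$, (9) gives $U(T)=(1+o(1))U(\tau)$. For large $T$, round $\tau$ is early by Lemma 3. Its leader $a$ therefore satisfies

$$(q-o(1))U(T)\le N_a(\tau)\le M(T)+n.$$

The claim follows because $1/q\le6h^k(K-1)$. □

**Theorem 3.** *For the conjugate and inflated updates, almost surely*

$$\limsup_{T\to\infty}\frac{\mathcal R(T)}{\log T}\le\min\{p^{-2},6h^k\}\,h^2\,(g^2+32\lambda_*)\sum_{a\ne1}\frac1{\Delta_a}.\tag{10}$$

*For the inflated update, (10) also holds with $\mathbb E\mathcal R(T)$ in place of $\mathcal R(T)$. The coefficient of the sum is at most $6h^{k+2}(1025w^2+32\sigma^2)\,d$.*

*Proof.* **Almost sure bound.** The inequality $\log(1+z)\ge z/(1+z)$ gives $2/\gamma\le4(g^2+32\lambda)/g^2$. Also,

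$$\frac{4\Delta^*(K-1)}{g^2}=h^2\,\frac{K-1}{\Delta^*}\le h^2\sum_{a\ne1}\frac1{\Delta_a}.$$

Combine these with (3), (8) and Lemma 4, and let $\lambda\downarrow\lambda_*$. The bound on the coefficient follows from $g^2\le dw^2$.

**Integrability of $m_0$ and $B$.** Now use the inflated update. Hoeffding's inequality [10] states that an average of $m$ i.i.d. variables in an interval of length $b$ deviates from its mean by at least $\varepsilon$ with probability at most $2e^{-2m\varepsilon^2/b^2}$. Apply it to the reward coordinates and their pairwise products, and take a union bound over sample sizes. This shows that $\mathbb P(m_0>m)$ decays exponentially. So $\mathbb Em_0<\infty$, and by (4), $\mathbb E(1-\pi_m)$ decays exponentially too.

For arm 1, put

$$u=\frac{\mu_1}{\|\mu_1\|},\qquad y=u^\top(\mu_1-\bar x_m),\qquad z=|u^\top(\mu_1-c_m)|\sqrt{\frac m{4dw^2}}.$$

By (2), $u^\top\theta=u^\top c_m+vZ'/\sqrt W$, where $Z'$ is standard normal and $v^2\ge32dw^2$. If $W\le8m$ and $Z'\ge z$, then $\|\theta\|\ge u^\top\theta\ge\|\mu_1\|>x$.

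Markov's inequality gives $\mathbb P(W\le8m)\ge1/2$. Integrating the normal density over $[z,z+1]$ gives $\mathbb P(Z'\ge z\mid\mathcal X)\ge e^{-z^2}/7$. Since $\|c_m-\bar x_m\|=\mathcal O(1/m)$ uniformly in $\mathcal X$,

$$\pi_m^{-2}\le196\,e^{2z^2}\le\text{const}\cdot e^{my^2/(dw^2)}.$$

The projected rewards lie in an interval of length $\sqrt d\,w$, so Hoeffding's inequality gives $\mathbb P(my^2/(dw^2)\ge\xi)\le2e^{-2\xi}$. Hence $\sup_m\mathbb E\pi_m^{-2}<\infty$. By Cauchy–Schwarz,

$$\mathbb EB\le\sum_m\big(\mathbb E\pi_m^{-2}\big)^{1/2}\big(\mathbb E(1-\pi_m)\big)^{1/2}<\infty.$$

**Expected bound.** Lemma 3 now gives $\mathbb EL<\infty$. By (5), (6) and Lemma 2, $\mathbb EC_j=\mathcal O(\log T)$ and $\mathbb E|D_j|=\mathcal O(\sqrt{\log T})$ for $j=1,2$. Thus (7) has the form $U\le A\log T+Y_T$, where $A$ is constant, $Y_T\ge0$ and $\mathbb EY_T=o(\log T)$. Consequently,

$$\frac{\mathbb EU(T)}{\log T}\le\mathbb E\min\Big\{\frac{U(T)}{\log T},A\Big\}+o(1).$$

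The reverse Fatou lemma transfers the almost sure bounds on $U$ to its expectation, and (3) completes the proof. □
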